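# Funnels with few-body interactions: a sharp threshold between linear convergence and NP-hardness for a class of multiple minima problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Xu and Rabitz modelled funnel-shaped energy landscapes by functions lying between two paraboloids of curvatures $l\le L$. They obtained global linear convergence, at a cost per iteration that is exponential in the dimension. We determine when such a funnel can be minimized in polynomial time if, like a force field, it is a sum of terms that each involve at most $k$ blocks of variables. When each block has finitely many states, the threshold is exactly $L/l=1+(k-1)^{-2}$, which is $2$ for pair potentials. Below it, one-block moves converge linearly to the global minimizer. Above it, no polynomial-time algorithm finds even a nontrivial approximation of the minimizer unless NP = RP. On all of $\mathbb R^d$ the threshold moves to $1+\Theta(1/k)$. This order is attained by a derivative-free proximal method with a negative regularization parameter, which uses $\mathcal O(d\log d\log\frac1\epsilon)$ evaluations and allows discontinuities. The hardness results rest on a two-query probabilistically checkable proof whose error is an arbitrarily small fraction of the distance to the unique correct proof.

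## 1 Introduction

We study the cost of computing

$$x_*=\arg\min_{x\in X}f(x),\qquad X=X_1\times\cdots\times X_n\subset\mathbb R^d,\quad d=nb,$$

where the block $x^{(i)}$ ranges over $X_i\subset\mathbb R^b$. Either every $X_i$ is finite or every $X_i$ equals $\mathbb R^b$. Norms are Euclidean. We make two assumptions.

**Assumption 1 (funnel).** There are $x_*\in X$ and $0<l\le L<\infty$ such that, with $f_*=f(x_*)$,

$$\frac l2\|x-x_*\|^2\le f(x)-f_*\le\frac L2\|x-x_*\|^2\qquad\text{for all }x\in X.$$

**Assumption 2 ($k$-body interactions).** The function $f$ is a sum of functions that each depend on at most $k$ blocks.

We write $\kappa=L/l$. For $X=\mathbb R^d$, Assumption 1 is that of Luo, Xu and Rabitz [15]. It constrains only the total. The individual terms may be discontinuous, may have either sign, and need not be minimized at $x_*$.

### 1.1 Motivational problem

Levinthal's paradox asks how a protein finds its native state among exponentially many conformations. Minimizing a molecular potential is NP-hard in general [18], and the standard explanation of fast folding is that natural landscapes are funnels [5, 24]. Assumption 1 was introduced to turn this explanation into a theorem. However, the guarantee in [15] requires at least $2^{d/2}$ evaluations per iteration, whatever the value of $\kappa$. It therefore leaves open whether a funnel removes the exponential search.

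A force field is not an arbitrary black box. It is an explicit sum of few-body terms, as in Assumption 2, with one block for the conformation of each residue. Query lower bounds for general functions say nothing about such inputs. We ask how accurately a force field must follow a funnel for its minimizer to be computable by any efficient method.

### 1.2 Main idea and contributions

Call a task *hard* if a randomized polynomial-time algorithm that solves it with probability at least $1/2$ would imply NP = RP. For $k\ge2$ put

$$\kappa_k=1+\frac1{(k-1)^2}.$$

We prove two dichotomies.

1. **Finitely many states per block.** If $\kappa<\kappa_k$, random block descent reaches accuracy $\epsilon$ in $\mathcal O(n\log(R/\epsilon))$ steps from initial distance $R$ (Theorem 3.1). For every fixed $\kappa>\kappa_k$ and $\vartheta>0$, it is hard to find $x\in X$ with $\|x-x_*\|^2\le(1-\vartheta)\operatorname{diam}(X)^2$, even with a bounded number of states per block (Theorem 4.2).

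2. **Unconstrained blocks of fixed dimension.** If $\kappa\le1+1/(32k)$, a deterministic method needs $\mathcal O(d\log d\log(R/\epsilon))$ evaluations (Theorem 3.2). For an absolute constant $C$ and a block dimension depending only on $k$, the problem with $\kappa\le1+C/k$ is hard (Theorem 4.3).

The algorithms use only values of $f$. The hardness results hold even when all terms of $f$ are given.

Both directions come from one polynomial. Replace each block of $x$ by the corresponding block of $x_*$, independently with probability $p$. The expected excess energy has the form $(1-p)r(p)$, where $\deg r\le k-1$ and $r$ varies by a factor of at most $\kappa$ on $[0,1]$. If no one-block move lowers the energy, then $r'(0)\ge r(0)$. By Markov's inequality for polynomials, this forces $\kappa\ge\kappa_k$.

For the converse, we hide a satisfying assignment of a formula in $x_*$ and make the energy follow the extremal Chebyshev polynomial. The difficulty is that Assumption 1 demands a small *relative* error at every point, including points that differ from $x_*$ in a single block. Theorem 4.1 provides a proof system with this precision.

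### 1.3 Related Work

**Methods for funnels.** The closest works are [15] and its finite-difference companion [14]. Later analyses of sampled proximal points include [12, 17]. Cabello and Giannopoulos [6] prove lower bounds, exponential in the dimension, on the path length needed to find a point from distances known up to a constant factor. None of these works considers the order of interaction.

**Folding models.** Zwanzig, Szabo and Bagchi [24] obtain fast folding from an energetic bias on individual bonds, which corresponds to $k=1$. Plotkin, Wang and Wolynes [21] find in a statistical model that many-body interactions flatten the landscape away from the native state. Our thresholds give a worst-case counterpart of that effect.

**Stable instances and strong proofs.** The lower bound in Assumption 1 resembles the "distinguished" Max-Cut instances of [3, 4]. Strong probabilistically checkable proofs (PCPs) reject with probability proportional to the distance from a correct proof [7, 20], and they are connected to the hardness of stable instances in [10, 20]. Their proportionality constants are unspecified, so they lead to hardness only for some large $\kappa$. A sharp threshold requires the ratio to be controlled within $1\pm\varepsilon$.

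**Techniques we borrow.** Averaging to a univariate polynomial and then applying Markov's inequality is a known device for Boolean functions [9, 19]. Our proof system uses the sum-check idea [13], low-degree testing [2, 11], and the composition scheme of Dinur and Harsha [8], which builds on [16]. Encodings of constant degree and subexponential length also appear in [1]. Our contribution to this machinery is to keep the correct proof unique and to make every error term proportional to the amount of false information.

### 1.4 Paper Organization

Section 2 estimates the combined effect of one-block moves. Section 3 derives the two algorithms. Section 4 proves the hardness results, and Sect. 5 concludes. Two preliminary lemmas are proved in Appendix A.

## 2 Polynomial representation of one-block moves

Let $x[i\leftarrow v]$ denote $x$ with its $i$th block replaced by $v$. For $x,y\in X$ define

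$$\mathcal D(x,y)=\sum_{i=1}^n\Big(f\big(x[i\leftarrow y^{(i)}]\big)-f(x)\Big).$$

We use two classical facts about a real polynomial $r$ of degree at most $j$ [22]. On an interval $I$, Markov's inequality gives $|r'|\le j^2(\max_Ir-\min_Ir)/|I|$. For $|t|\ge1$, we have $|r(t)|\le T_j(|t|)\max_{[-1,1]}|r|$, where $T_j$ is the Chebyshev polynomial.

**Theorem 2.1 (one-block moves).** *Under Assumptions 1 and 2, let $A=\|x-x_*\|^2$ and $B=\|y-x_*\|^2$.*

*(a) If $\sigma:=l-(k-1)^2(L-l)>0$, then*

$$\mathcal D(x,y)\le-\frac\sigma4A+\frac{4k^2Ll}{\sigma}B.$$

*(b) If $k\ge2$ and $\mu=(L+l)/2$, then*

$$\Big|\mathcal D(x,y)-\frac\mu2(B-A)\Big|\le(L-l)(2k^2A+B).$$

**Remark 2.1.** For $k\ge2$, the condition $\sigma>0$ means $\kappa<\kappa_k$. For $k=1$ it always holds.

*Proof.* Form a random point $w_p$ by taking each block from $y$ with probability $p$ and from $x$ otherwise, independently. By Assumption 2, $\psi(p)=\mathbb Ef(w_p)-f_*$ is a polynomial of degree at most $k$. Its derivative at zero is $\mathcal D(x,y)$. Assumption 1 gives, for $0\le p\le1$,

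$$\frac l2\big((1-p)A+pB\big)\le\psi(p)\le\frac L2\big((1-p)A+pB\big).\tag{1}$$

(a) Put $\delta=\sigma/(2l)\le1/2$ and $r(p)=(\psi(p)-\psi(1))/(1-p)$. This is a polynomial of degree at most $k-1$. On $[0,1-\delta]$, (1) yields

$$\frac l2A-\frac{LB}{2\delta}\le r\le\frac L2A+\frac{LB}{2\delta}.$$

By Markov's inequality,

$$\psi'(0)=r'(0)-r(0)\le\frac{(k-1)^2}{1-\delta}\Big(\frac{L-l}2A+\frac{LB}\delta\Big)-\frac l2A+\frac{LB}{2\delta}.$$

The coefficient of $A$ is $-\sigma/(4(1-\delta))$, and that of $B$ is at most $2k^2L/\delta$. This proves (a).

(b) Put $e(p)=\psi(p)-\frac\mu2((1-p)A+pB)$ and $r(p)=(e(p)-e(0))/p$. By (1), $|r|\le\frac{L-l}4(2k^2A+B)$ on $[k^{-2},1]$. Extrapolating from this interval to $0$ costs at most the factor

$$T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)=\cosh\Big((k-1)\ln\frac{k+1}{k-1}\Big)\le\cosh2<4.$$

Since $r(0)=\mathcal D(x,y)-\frac\mu2(B-A)$, this proves (b). ∎

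## 3 Blockwise methods

Throughout this section we are given $x_1\in X$ and $R\ge\|x_1-x_*\|$.

### 3.1 Preliminary

A discontinuous function cannot be minimized exactly over a continuous block from finitely many values, so we use grids. For $R\ge h>0$ and $0<\theta\le1$, let $G(R,h,\theta)\subset\mathbb R^b$ be a set containing $0$ with the following property: every $g$ with $\|g\|\le R$ has a point $\tilde g\in G(R,h,\theta)$ such that

$$\|\tilde g-g\|^2\le\theta^2(\|g\|^2+h^2).\tag{2}$$

To construct it, take a lattice net of covering radius $\theta2^{j-1}h$ for the ball of radius $2^jh$, for each $0\le j\le\lceil\log_2(R/h)\rceil$. For fixed $b$ and $\theta$, the union has $\mathcal O(1+\log(R/h))$ points.

### 3.2 Block descent

**Algorithm 1 (random block descent).** If $X=\mathbb R^d$, choose $0<h\le R$ and let $G=G(\sqrt\kappa R,h,\theta)$ with $\theta^2=\sigma^2/(32k^2Ll)$. If $X$ is finite, put $h=0$. For $t=1,2,\dots$:

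1. Choose $i\in\{1,\dots,n\}$ uniformly.
2. Let the candidates be $X_i$ in the finite case and $x_t^{(i)}+G$ otherwise.
3. Set $x_{t+1}=x_t[i\leftarrow v]$, where the candidate $v$ gives the smallest value of $f$.

**Theorem 3.1 (convergence below the threshold).** *Under Assumptions 1 and 2 with $\sigma>0$, Algorithm 1 satisfies*

$$\mathbb E\|x_{t+1}-x_*\|^2\le\kappa\Big[\Big(1-\frac\sigma{4Ln}\Big)^tR^2+nh^2\Big].$$

*Proof.* The values $f(x_t)$ do not increase, so $A=\|x_t-x_*\|^2\le\kappa R^2$. There is a point $y$, all of whose blocks are candidates, with $\|y-x_*\|^2\le\theta^2(A+nh^2)$. Indeed, take $y=x_*$ in the finite case and use (2) otherwise. Theorem 2.1(a) gives $\mathcal D(x_t,y)\le-\frac\sigma8(A-nh^2)$. Hence

$$\mathbb E[f(x_{t+1})\mid x_t]-f(x_t)\le\frac{\mathcal D(x_t,y)}n\le-\frac\sigma{4Ln}\Big(f(x_t)-f_*-\frac L2nh^2\Big).$$

Iterate this inequality and apply Assumption 1 at both ends. ∎

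**Remark 3.1.** If $X_i\subset\{0,1\}^b$ and $b,k,\kappa$ are fixed, the method reaches $x_*$ exactly in $\mathcal O(n\log n)$ steps with high probability. Choosing the best block at each step gives a deterministic polynomial-time algorithm.

### 3.3 Proximal points with negative regularization

In $\mathbb R^d$ we can probe far beyond the minimizer. The next method computes one proximal point for each block. Its regularization parameter is negative and cancels all but a fraction $1/k$ of the curvature. The proximal displacement then overshoots by a factor of about $k$, and we scale it back.

**Algorithm 2 (blockwise proximal method).** Set $\lambda=-(1-1/k)\mu$. For $t=1,2,\dots$:

1. Put $R_t=(5/6)^{t-1}R$ and $G_t=G(R_t,R_t/\sqrt n,1/5)$.
2. For each $i$, let $v_t^{(i)}$ minimize $f\big(x_t[i\leftarrow x_t^{(i)}+kv]\big)+\frac\lambda2\|kv\|^2$ over $v\in G_t$.
3. Set $x_{t+1}=x_t+v_t$.

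**Theorem 3.2 (unconstrained convergence).** *Let $X=\mathbb R^d$ and $k\ge2$. Under Assumptions 1 and 2 with $\kappa\le1+1/(32k)$, Algorithm 2 satisfies $\|x_{t+1}-x_*\|\le(5/6)^tR$.*

*Proof.* Assume inductively that $g=x_*-x_t$ has norm at most $R_t$. The vector $v_t$ minimizes the separable function

$$J(v)=\mathcal D(x_t,x_t+kv)+\frac\lambda2\|kv\|^2$$

over $G_t^n$. With $A=\|g\|^2$ and $B=\|kv-g\|^2$, we have

$$\frac\mu2(B-A)+\frac\lambda2\|kv\|^2=\frac{\mu k}2\big(\|v-g\|^2-A\big),\qquad B\le2k^2\big(\|v-g\|^2+A\big).$$

Since $4k(L-l)/\mu\le1/8$, Theorem 2.1(b) gives

$$\Big|\frac2{\mu k}J(v)+A-\|v-g\|^2\Big|\le\frac18\big(2A+\|v-g\|^2\big).$$

By (2), some $\tilde v\in G_t^n$ satisfies $\|\tilde v-g\|^2\le\frac2{25}R_t^2$. From $J(v_t)\le J(\tilde v)$ we obtain

$$\frac78\|v_t-g\|^2\le\frac98\|\tilde v-g\|^2+\frac12A\le0.59\,R_t^2.$$

Therefore $\|x_{t+1}-x_*\|=\|v_t-g\|\le\frac56R_t$. ∎

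**Corollary 3.1 (complexity bound).** *For fixed $b$, Algorithm 2 reaches distance $\epsilon$ with $\mathcal O(d\log d\log(R/\epsilon))$ evaluations. For fixed $b$, $k$ and $\kappa<\kappa_k$, Algorithm 1 on $\mathbb R^d$ reaches mean squared distance $\epsilon^2$ with $\mathcal O(d\log(dR/\epsilon)\log(R/\epsilon))$ evaluations.*

## 4 Hardness above the threshold

### 4.1 Original idea

We reduce from 3CNF formulas $\varphi$ that have at most one satisfying assignment. Valiant and Vazirani [23] showed that NP = RP if a randomized polynomial-time algorithm accepts the uniquely satisfiable formulas with probability at least $1/2$ and never accepts an unsatisfiable one.

A *system* consists of finite sets $U$ (views), $S$ (slots), $\Xi$ (positions) and $\Sigma$ (symbols), a map $\xi:U\times S\to\Xi$ whose fibres have equal size, and a set $X_u\subset\Sigma^S$ of *labels* for each view. Views will be the blocks of our problem. Random choices are uniform, and $\nu$ denotes the uniform measure on positions.

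A *labeling* $x$ chooses $x_u\in X_u$ for every $u$. A *partial labeling* does so for some of the views, and $|x|$ denotes the fraction that it labels. The vote for the symbol $c$ at position $\xi$ is

$$p_\xi(c)=\mathbb P\big[x_u\text{ is defined and }x_u(s)=c\ \big|\ \xi(u,s)=\xi\big].$$

A *solution* is a word $y:\Xi\to\Sigma$ such that $z_u:=y(\xi(u,\cdot))$ belongs to $X_u$ for every $u$. For satisfiable $\varphi$, our systems come with a designated solution $y$. For unsatisfiable $\varphi$, we set $y\equiv\bot\notin\Sigma$. A symbol $c\ne y(\xi)$ at $\xi$, or a label other than $z_u$, is called *false*. A *false word* is a map $g:A\to\Sigma$, with $A\subset\Xi$, all of whose values are false. Define

$$\Delta(x)=\mathbb E_\xi\sum_{c\ne y(\xi)}p_\xi(c),\qquad\Gamma(x)=\mathbb E_\xi\sum_{c\ne y(\xi)}p_\xi(c)^2.$$

For a labeling, $\Delta$ is the relative distance to the solution. The quantity $\Gamma$ is the probability that two views through a random position agree on a false symbol.

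Our aim is the inequality $\Gamma\le\varepsilon\Delta$ for all labelings. It implies that a polynomial in the votes with no constant or linear term is governed by the true votes. Such a polynomial can be written down without knowing which votes are true.

### 4.2 Preliminary

All fields are finite of characteristic two, and $q=|\mathbb F|$. The constants $C_0,C_1,\dots$ are absolute. The next two lemmas are proved in Appendix A. The first is a standard form of the low-degree test.

**Lemma 4.1.** *Let $0<\delta<1$, $D\ge1$ and $q\ge(2D/\delta)^{C_0}$. For every $g:\mathbb F^m\to\mathbb F$ there are at most $8/\delta$ polynomials $P_j$ of degree at most $D$ with the following property. If $W$ is the set of points where $g$ differs from every $P_j$, then*

$$\mathbb E_{v,v'\in\mathbb F^m}\ \max_{\deg a\le D}\ \mathbb P_{\gamma\in\mathbb F}\big[v+\gamma v'\in W,\ a(\gamma)=g(v+\gamma v')\big]\le2\delta.$$

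Call a family $\mathcal P$ of polynomials of degree at most $D$ on $\mathbb F^m$ *$D$-testable* if it has the following kind of test. A random seed $\zeta\in\mathbb F^{2m}$ determines $D$ points, and at most $D$ equations of degree at most two in the values at these points. Members of $\mathcal P$ always pass. Every other polynomial of degree at most $D$ passes with probability at most $D^2/q$.

**Lemma 4.2.** *Let $h,r\ge2$, and consider $h^r$ equations $\sum_{i,j}K_{eij}A_iA_j=B_e$ in $h^r$ unknowns $A_i\in\mathbb F$. Let either*

*(i) $m=r+1$ and $D=(rh)^{C_1}$, or*

*(ii) $m=rh^5+1$ and $D=r^{C_1}$.*

*If $q>D$, the solutions are in bijection with a $D$-testable family on $\mathbb F^m$. The test is computable from its seed in time polynomial in $h^r$ and $\log q$. In case (ii), each unknown is the value of the corresponding polynomial at a fixed, explicit point.*

The inputs accepted by a Boolean circuit are in bijection with the solutions of such equations. Use one unknown for each input and each gate. Homogenize with an unknown $A_0$ satisfying $A_0^2=1$, which forces $A_0=1$ in characteristic two. Impose $A_i^2=A_0A_i$ on the inputs and $A_i^2=0$ on unused unknowns.

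A $D$-testable family and a point $w\in\mathbb F^m$ define a system $\mathcal S(\mathcal P,w)$ with $\Xi=\mathbb F^m$ and $\Sigma=\mathbb F$. Fix distinct nonzero $\alpha_1,\dots,\alpha_D\in\mathbb F$.

- A view is $\omega=(\zeta,v,v')$, with a seed $\zeta$ and $v,v'\in\mathbb F^m$. Let $\chi$ be the curve of degree at most $D$ such that $\chi(0)=w$ and $\chi(\alpha_j)$ is the $j$th test point.
- A slot is $(\alpha,\beta,\gamma)\in\mathbb F^3$ with $\beta\ne0$. Its position is $\chi(\alpha)+\beta v+\gamma v'$.
- A label is a polynomial $a(\alpha,\beta,\gamma)$ of total degree at most $D^2$, and of degree at most $D$ in $\gamma$, whose values $a(\alpha_j,0,0)$ pass the test.

By the Schwartz–Zippel lemma, distinct polynomials of degree at most $D^2$ agree on at most a fraction $D^2/(q-1)$ of the slots. This fraction will always be below $1/2$, so we may identify labels with words. The restriction $P|_\omega$ of any $P\in\mathcal P$ is a label, and its value at $(0,0,0)$ is $P(w)$.

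### 4.3 Three fundamental lemmas

The first lemma reduces our aim to a statement about false words.

**Lemma 4.3 (from words to votes).** *Let $x$ be a partial labeling and $M\ge\Delta(x)$. Suppose that every false word $g:A\to\Sigma$ satisfies*

$$\mathbb E_\xi\big[\mathbf 1_A(\xi)\,p_\xi(g(\xi))\big]\le\varepsilon\big(M+\nu(A)\big).\tag{3}$$

*Then $\Gamma(x)\le4\varepsilon M$.*

*Proof.* Let $A$ be the set of positions where some false symbol has vote at least $2\varepsilon$. Let $g$ choose a false symbol of largest vote, and let $Z$ be the left side of (3). Then $Z\ge2\varepsilon\nu(A)$, so $Z\le\varepsilon M+Z/2$. Hence $\Gamma(x)\le Z+2\varepsilon\Delta(x)\le4\varepsilon M$. ∎

The second lemma is a list-decoding statement in which both the list size and the error scale with the density of the word.

**Lemma 4.4 (list decoding at every density).** *Let $0<\varepsilon<1$, $\ell=128/\varepsilon^3$ and $q\ge(2D/\varepsilon)^{C_2}$. Let $\mathcal P$ be $D$-testable, and let $g:A\to\mathbb F$ with $A\subset\mathbb F^m$. There is a list $\mathcal L\subset\mathcal P$ of size at most $\ell\nu(A)$, each of whose members agrees with $g$ somewhere in $A$, such that for every $w$,*

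$$\mathbb E_\omega\big(\operatorname{agr}(\omega)-\varepsilon\big)_+\le\varepsilon\nu(A).\tag{4}$$

*Here $\operatorname{agr}(\omega)$ is the largest fraction of slots on which a label of $\omega$ in $\mathcal S(\mathcal P,w)$, other than the restrictions of members of $\mathcal L$, agrees with $g$. It is zero if there is no such label.*

*Proof.* Suppose first that $\nu(A)\le\varepsilon/2$, and take $\mathcal L=\emptyset$. Let $N_\omega$ be the fraction of slots whose position lies in $A$. Each slot has a uniformly distributed position. Two slots have independent positions unless their pairs $(\beta,\gamma)$ are proportional, which happens for a fraction $1/q$ of the pairs of slots. So $N_\omega$ has mean $\nu(A)$ and variance at most $\nu(A)/q$. Now (4) follows from

$$(\operatorname{agr}(\omega)-\varepsilon)_+\le\big(N_\omega-\nu(A)-\varepsilon/2\big)_+\le\frac{(N_\omega-\nu(A))^2}{2\varepsilon}.$$

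Suppose next that $\nu(A)>\varepsilon/2$. Extend $g$ arbitrarily and apply Lemma 4.1 with $\delta=\varepsilon^2/8$. This gives at most $64/\varepsilon^2\le\ell\nu(A)$ polynomials $P_j$. Let $\mathcal L$ consist of those that belong to $\mathcal P$ and agree with $g$ somewhere in $A$.

For each $\omega$, take a label $a$ attaining $\operatorname{agr}(\omega)$. Every slot counted in $\operatorname{agr}(\omega)$ falls into one of three cases.

- Its position lies in $W$. For fixed $\zeta,\alpha,\beta$, the pair $(\chi(\alpha)+\beta v,v')$ is uniform. By Lemma 4.1, these slots contribute at most $2\delta$ in expectation.
- It is a point of agreement of $a$ with some $P_j|_\omega\ne a$. These slots contribute at most $D^2/(q-1)$ for each $j$.
- We have $a=P_j|_\omega$ for some $P_j$ that agrees with $g$ at a point of $A$. Then $P_j\notin\mathcal L$, so $P_j\notin\mathcal P$, and yet $P_j$ passes the test. This has probability at most $D^2/q$ for each $j$.

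For $C_2$ large enough,

$$\mathbb E\operatorname{agr}(\omega)\le\frac{\varepsilon^2}4+\frac{128D^2}{\varepsilon^2(q-1)}\le\frac{\varepsilon^2}2\le\varepsilon\nu(A).\qquad∎$$

We now build the system for a formula $\varphi$. Fix $0<\varepsilon<1$ and put

$$\ell=128/\varepsilon^3,\qquad J=\lceil1/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{7J^2\ell^2}.$$

**The outer system.** Express $\varphi$ by $N$ quadratic equations in $N$ unknowns, padding so that $N$ is large in terms of $\varepsilon$. Apply Lemma 4.2(i) with $h=\lceil\log N\rceil$ and $r=\lceil\log N/\log h\rceil$, over a field $\mathbb K$ large enough for Lemma 4.4 with parameter $\delta$. We can take $\log N\le|\mathbb K|\le(\log N)^{C_3}$.

The outer system is $\mathcal S(\mathcal P,0)$, with views $u\in U$, slots $s\in S$ and label sets $X_u$. It has $|\mathbb K|^{\mathcal O(r)}=N^{\mathcal O(1)}$ views. Distinct labels of a view agree on at most a fraction $\delta$ of the slots.

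The family $\mathcal P$ is empty or consists of one polynomial, which we designate as the solution $y$. Thus the list of any false word is empty, and (4) gives (3) with parameter $\delta$ and $M=|x|$. By Lemma 4.3, every partial outer labeling satisfies

$$\Gamma(x)\le4\delta|x|.\tag{5}$$

The outer label sets are too large to enumerate, so we encode them once more.

**The inner families.** Let $\mathbb F$ be a field of constant size $q\ge1/\delta$, specified below. Fix an additive surjection $\pi:\mathbb K\to\mathbb F$. For $\eta\in\mathbb K$, call $\pi(\eta c)$ the *hash* of $c$. Distinct symbols have the same hash for a fraction $1/q$ of the values of $\eta$. The *true hash* at $(\xi,\eta)$ is $\pi(\eta y(\xi))$, or $\bot$ if $y\equiv\bot$.

Membership of a word $a\in\mathbb K^S$ in $X_u$ is decided by a circuit of size $|\mathbb K|^{\mathcal O(1)}$, which interpolates $a$, checks the degrees and runs the test. Write this circuit as quadratic equations over $\mathbb F$. Add one unknown for each hash $\pi(\eta a(s))$, together with the equation expressing it as a linear combination of the bits of $a$. There are at most $(\log N)^{C_4}$ unknowns and equations, and the solutions correspond bijectively to $X_u$.

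Apply Lemma 4.2(ii) with $r=5C_4$ and $h=\lceil(\log N)^{1/5}\rceil$. We obtain families $\mathcal P_u=\{P_{u,a}:a\in X_u\}$ on $\mathbb F^m$, and points $w_{u,s,\eta}$ with

$$P_{u,a}(w_{u,s,\eta})=\pi(\eta a(s)).$$

Here $m=\mathcal O(\log N)$ and $D$ is an absolute constant. We may therefore fix $q$, depending only on $\varepsilon$, so that Lemma 4.4 applies with parameter $\varepsilon$.

**The composed system.** Its positions are $U\times\mathbb F^m$ and its symbols are $\mathbb F$. A view consists of an outer position $\xi$, a multiplier $\eta\in\mathbb K$, and $J$ triples $(u_i,s_i,\omega_i)$. In each triple, $\xi(u_i,s_i)=\xi$ and $\omega_i$ is a view of $\mathcal S(\mathcal P_{u_i},w_{u_i,s_i,\eta})$.

A slot is an index $i$ together with an inner slot. Its position is $u_i$ paired with the inner position. A label is a tuple $(a_1,\dots,a_J)$ of inner labels that have a common value at $(0,0,0)$.

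There are polynomially many views, and the numbers of slots and symbols depend only on $\varepsilon$. The whole system can be written down in polynomial time. If $\varphi$ is satisfiable, the word $(u,v)\mapsto P_{u,z_u}(v)$ is a solution, and we designate it.

**Lemma 4.5 (composition).** *Every labeling $x$ of the composed system satisfies $\Gamma(x)\le16\varepsilon\Delta(x)$.*

*Proof.* Let $g$ be a false word with domain $A$. Apply Lemma 4.4 to its part on each $\{u\}\times\mathbb F^m$. We obtain lists, which we regard as sets $\mathcal L_u\subset X_u$ of outer labels. They satisfy $|\mathcal L_u|\le\ell$ and $\mathbb E_u|\mathcal L_u|\le\ell\nu(A)$. They contain only false labels, because $P_{u,z_u}$ agrees with $g$ nowhere.

For a composed view, put $H_i=\{\pi(\eta a(s_i)):a\in\mathcal L_{u_i}\}$. A false outer label produces the true hash with probability at most $\delta+1/q\le2\delta$. Hence

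$$\mathbb P[H_i\text{ contains the true hash}]\le2\delta\ell\,\nu(A).\tag{6}$$

Enumerate the lists as partial outer labelings $x^1,x^2,\dots$. There are at most $\ell$ of them, and $\sum_j|x^j|\le\ell\nu(A)$. Let $\bar p^{\,j}_{\xi,\eta}(c)$ be the total vote of $x^j$ at $\xi$ for the symbols with hash $c$. Two votes with the same false hash are either votes for the same false symbol or a hash collision. By (5),

$$\mathbb E_{\xi,\eta}\sum_{c\text{ false}}\bar p^{\,j}_{\xi,\eta}(c)^2\le\Gamma(x^j)+\frac{|x^j|}q\le5\delta|x^j|.$$

Given $\xi$ and $\eta$, the pairs $(u_i,s_i)$ are independent. So for $i\ne i'$, the Cauchy–Schwarz inequality gives

$$\mathbb P[H_i\cap H_{i'}\text{ contains a false hash}]\le\mathbb E\sum_{c\text{ false}}\Big(\sum_j\bar p^{\,j}_{\xi,\eta}(c)\Big)^2\le5\delta\ell^2\nu(A).\tag{7}$$

Call a view *exceptional* if one of the events in (6) or (7) occurs for some indices. This has probability at most $7J^2\ell^2\delta\nu(A)=\varepsilon\nu(A)$.

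Let $F$ be the probability that a random component $a_i$ of the label of a random view is false. A false component is false on at least half of its slots, so $F\le2\Delta(x)$. Call $a_i$ *listed* if it equals $P_{u_i,a}|_{\omega_i}$ for some $a\in\mathcal L_{u_i}$. We bound the agreement of $x$ with $g$ in two parts.

Suppose that a nonexceptional view has a listed component $a_i$. The common value of its components lies in $H_i$, so this value is false and lies in no other $H_{i'}$. Therefore all $J$ components are false, and only one of them is listed. Listed components thus contribute at most $F/J+\varepsilon\nu(A)$.

A true component never agrees with $g$. A false unlisted component agrees with $g$ on a fraction at most $\varepsilon+(\operatorname{agr}(\omega_i)-\varepsilon)_+$ of its slots. By (4), unlisted components contribute at most $\varepsilon F+\varepsilon\nu(A)$.

The total is at most $4\varepsilon(\Delta(x)+\nu(A))$. Lemma 4.3 finishes the proof. ∎

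### 4.4 Main results

Replacing $\varepsilon$ by $\varepsilon/16$, we have proved the following.

**Theorem 4.1 (proofs with small relative error).** *For every $\varepsilon>0$, a polynomial-time algorithm maps 3CNF formulas to systems in which $|S|$ and $|\Sigma|$ depend only on $\varepsilon$, with these properties.*

*(a) If the formula has exactly one satisfying assignment, the system has a solution relative to which $\Gamma(x)\le\varepsilon\Delta(x)$ for every labeling $x$.*

*(b) If the formula is unsatisfiable, every labeling satisfies $\mathbb E_\xi\sum_cp_\xi(c)^2\le\varepsilon$.*

If some label set is empty, the formula is unsatisfiable and our reductions reject it at once. To turn a system into an energy, define

$$\Phi(p)=p-(1-p)\,\frac{1-T_{k-1}(1-2p)}{2(k-1)^2}.$$

This polynomial has degree $k$, and it equals $p^2$ when $k=2$. Since $T_{k-1}(1)=1$ and $T_{k-1}'(1)=(k-1)^2$, we have $\Phi(0)=\Phi'(0)=0$. Hence there is a constant $c_k$ such that, on $[0,1]$,

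$$|\Phi(p)|\le c_kp^2,\qquad0\le p-\Phi(p)\le\frac{1-p}{(k-1)^2}.\tag{8}$$

**Theorem 4.2 (sharpness of the threshold).** *For every $k\ge2$, $\kappa>\kappa_k$ and $0<\vartheta<1$, there is $b$ such that the following task is hard. Given sets $X_i\subset\{0,1\}^b$ and a rational polynomial $f$ of degree at most $k$ that satisfies Assumption 1 with $L/l\le\kappa$, find $x\in X$ with*

$$\|x-x_*\|^2\le(1-\vartheta)\operatorname{diam}(X)^2.$$

A polynomial of degree at most $k$ satisfies Assumption 2, so this matches Theorem 3.1.

*Proof.* Take the system of Theorem 4.1. Identify a label $a$ with the indicator vector of its *entries* $\{(s,a(s)):s\in S\}$ in $\mathbb R^{S\times\Sigma}$. The votes are then linear functions of $x$. Set

$$f(x)=|U||S|\Big(1-\mathbb E_\xi\sum_{c\in\Sigma}\Phi(p_\xi(c))\Big).\tag{9}$$

Suppose the formula is uniquely satisfiable, and let $z=(z_u)$. Then $\|x-z\|^2=2|U||S|\Delta(x)$. By (8),

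$$\Delta(x)\le1-\mathbb E_\xi\Phi\big(p_\xi(y(\xi))\big)\le\kappa_k\Delta(x).$$

The false symbols contribute at most $c_k\Gamma(x)\le c_k\varepsilon\Delta(x)$ in absolute value. Thus Assumption 1 holds with

$$x_*=z,\qquad f_*=0,\qquad l=1-c_k\varepsilon,\qquad L=\kappa_k+c_k\varepsilon.$$

Choose $\varepsilon<\vartheta^2$ so small that $l>0$ and $L/l\le\kappa$.

Run the supposed algorithm for its allotted time. Accept if it returns a labeling with $\mathbb E_\xi\sum_cp_\xi(c)^2\ge\vartheta^2$. By Theorem 4.1(b), an unsatisfiable formula is never accepted. In the uniquely satisfiable case, $\operatorname{diam}(X)^2\le2|U||S|$, so a successful output has $\Delta(x)\le1-\vartheta$. Jensen's inequality then gives $\mathbb E_\xi\, p_\xi(y(\xi))^2\ge\vartheta^2$, and we accept. ∎

### 4.5 Unconstrained problems

In the next theorem, $f$ is given as a list of terms that can be evaluated exactly at rational points in polynomial time. A bound $R=\mathcal O(\sqrt n)$ on $\|x_*\|$ is also given.

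**Theorem 4.3 (hardness on $\mathbb R^d$).** *Let $X=\mathbb R^d$, and let $f$ satisfy Assumptions 1 and 2.*

*(a) For every $k\ge64$ there is $b$ such that finding a point within $R/2$ of $x_*$ is hard for $\kappa\le1+128/k$.*

*(b) There is an absolute constant $\kappa_0$ such that finding a point within $1/3$ of $x_*$ is hard for $k=2$, $b=1$ and $\kappa\le\kappa_0$.*

*Consequently, with $C=\max\{128,64\kappa_0\}$, the problem with $\kappa\le1+C/k$ is hard for every $k\ge2$.*

*Proof.* (a) Take the system of Theorem 4.1, with $\varepsilon<1/4$ to be fixed in terms of $k$. Now $x_u$ ranges over all of $\mathbb R^{S\times\Sigma}$. For a uniquely satisfiable formula, put

$$\varrho=\frac{\|x-z\|^2}{|U||S|},\qquad x^\circ=x_u(s,z_u(s)),$$

where $(u,s)$ is random. We construct, without using $z$, a $k$-body function $F$ with $|F(x)-\varrho|\le32\varrho/k$.

*Step 1: truncation.* For real $t$, define

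$$(\tau(t),e(t))=\begin{cases}(1,\ 1+(t-1)^2)&\text{if }|t-1|\le1/k,\\(0,\ t^2)&\text{if }|t|\le1/k\text{ or }|t|>k,\\(t,\ t^2)&\text{otherwise.}\end{cases}$$

Checking the three cases shows that, for $j\in\{0,1\}$,

$$\big|e(t)+j-2j\tau(t)-(t-j)^2\big|\le\frac8k(t-j)^2.$$

Summing over the coordinates gives

$$\Big|\mathbb E_{u,s}\sum_ce(x_u(s,c))+1-2\,\mathbb E\tau(x^\circ)-\varrho\Big|\le\frac{8\varrho}k.\tag{10}$$

It remains to approximate $\mathbb E\tau(x^\circ)$.

*Step 2: covering by labels.* Call an entry $(s,c)$ of block $u$ *active* if $\tau(x_u(s,c))\ne0$. We select labels one at a time, breaking ties in a fixed order, and call the entries of selected labels *covered*. First select a label nearest to $x_u$, and let $\delta_u$ be its squared distance from $x_u$. Then, while some label $a$ has more than $k^{-2}\|x_u-a\|^2$ active uncovered entries, select such a label.

After the first selection, at most $k^2\delta_u$ active entries are uncovered. Each further selection covers more than $k^{-2}\delta_u$ of them. So at most $B=1+k^4$ labels are selected. Each of them satisfies $\|x_u-a\|^2\le k^4\delta_u$, and therefore $\|a-z_u\|^2\le4k^4\|x_u-z_u\|^2$. Repeating labels where necessary, we obtain labelings $x^1,\dots,x^B$ with

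$$\Delta(x^j)\le2k^4\varrho.\tag{11}$$

The stopping rule, applied to $a=z_u$, gives

$$\mathbb P\big[(s,z_u(s))\text{ is active and uncovered}\big]\le\varrho/k^2.\tag{12}$$

*Step 3: voting.* Let $t_u(s,c)$ equal $\tau(x_u(s,c))$ on covered entries and $0$ elsewhere. Conditioning on $\xi(u,s)=\xi$, put

$$V_\xi(c)=\mathbb E[t_u(s,c)\mid\xi],\qquad M_\xi(c)=\mathbb P[t_u(s,c)\ne0\mid\xi].$$

Then $0\le M_\xi(c)\le1$ and $|V_\xi(c)|\le kM_\xi(c)$. With the polynomial $\Theta(p)=\Phi(p)/p$, define

$$F(x)=\mathbb E_{u,s}\sum_ce(x_u(s,c))+1-2\,\mathbb E_\xi\sum_cV_\xi(c)\,\Theta(M_\xi(c)).$$

Both $V_\xi(c)$ and $M_\xi(c)$ are sums of one-block functions, and $\deg\Theta=k-1$. So $F$ satisfies Assumption 2 and has polynomially many terms.

Write $V$ and $M$ for the values at the true symbol $c=y(\xi)$. There are three errors to bound. First, (12) gives

$$|\mathbb E\tau(x^\circ)-\mathbb EV|\le\varrho/k.$$

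Second, $\tau(x^\circ)=0$ implies $|x^\circ-1|\ge1/2$. Together with (12), this gives $\mathbb E(1-M)\le5\varrho$. By (8),

$$\mathbb E|V-V\Theta(M)|\le k\,\mathbb E|M-\Phi(M)|\le\frac{5k\varrho}{(k-1)^2}\le\frac{10\varrho}k.$$

Third, $M_\xi(c)$ is at most the sum of the votes of $x^1,\dots,x^B$ for $c$ at $\xi$. By (8), (11) and Theorem 4.1(a),

$$\mathbb E_\xi\sum_{c\ne y(\xi)}\big|V_\xi(c)\Theta(M_\xi(c))\big|\le kc_kB\sum_j\Gamma(x^j)\le2k^5c_kB^2\varepsilon\varrho\le\frac\varrho k,$$

provided $\varepsilon$ is small enough.

Combining these bounds with (10) gives $|F(x)-\varrho|\le32\varrho/k$. Hence $f=|U||S|F/2$ satisfies Assumption 1 with $x_*=z$ and

$$\kappa\le\frac{1+32/k}{1-32/k}\le1+\frac{128}k.$$

Take $R=\|z\|=\sqrt{|U||S|}$. Rounding each block to a nearest label at most doubles the distance to $z$. A point within $R/2$ of $z$ therefore yields a labeling with $\Delta\le1/2$. The acceptance test in the proof of Theorem 4.2, with $\vartheta=1/2$, finishes the reduction.

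(b) Let $f_0$ be the function (9) with $k=2$ and $\varepsilon=1/8$. Identify the labels of $u$ with the integers $1,\dots,|X_u|$. For real $x_u$, let $[x_u]$ be the nearest of these integers, with ties broken downwards. Put

$$f(x)=f_0([x])+\sum_u(x_u-[x_u])^2.$$

The sizes $|S|$ and $|X_u|$ are bounded by absolute constants. So $f_0([x])$ is within constant factors of the number of views with $[x_u]\ne z_u$. Likewise, $(x_u-z_u)^2$ is within constant factors of $(x_u-[x_u])^2+\mathbf 1\{[x_u]\ne z_u\}$. Assumption 1 follows with an absolute $\kappa_0$. A point within $1/3$ of $z$ rounds to $z$, and the same acceptance test applies. ∎

## 5 Conclusions

A funnel does not by itself make a force field easy to minimize. With finitely many states per block, one-block moves succeed whenever $\kappa<1+(k-1)^{-2}$, and no efficient method extends that range unless NP = RP. Without constraints, long probes extend the tractable range to $\kappa-1$ of order $1/k$, and this order is optimal.

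These are worst-case statements. The hard energies are artificial, and the constants $b$ in Theorems 4.2 and 4.3(a) are large. The results show that an explanation of fast folding beyond the threshold must use more than the two paraboloids and the order of interaction.

Three questions remain open: the critical case $\kappa=\kappa_k$, the exact threshold on $\mathbb R^d$, and the thresholds for a prescribed small block dimension such as $b=1$ or $b=3$.

## Appendix A

We use the following theorem of Harsha, Kumar, Saptharishi and Sudan [11, Theorem 1.5]. There is an absolute constant $\tau_0>0$ such that the following holds for every finite field $\mathbb F$, all $m$ and $D$, and all $\varepsilon>\varepsilon_0>(D/q)^{\tau_0}$. Assign a univariate polynomial of degree at most $D$ to each line of $\mathbb F^m$. If these polynomials agree with $g:\mathbb F^m\to\mathbb F$ at a random point of a random line with probability at least $\varepsilon$, then some $m$-variate polynomial of degree at most $D$ agrees with $g$ on a fraction at least $\varepsilon-\varepsilon_0$ of $\mathbb F^m$.

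*Proof of Lemma 4.1.* Let the $P_j$ be all polynomials of degree at most $D$ that have agreement at least $\delta/4$ with $g$. If there were $j=\lceil8/\delta\rceil$ of them, inclusion–exclusion would give $1\ge j\delta/4-\binom j2D/q>1$. So there are at most $8/\delta$.

Form $g'$ by replacing the values of $g$ outside $W$ with independent uniform values. Every polynomial of degree at most $D$ agrees with $g'$ at fewer than $\delta q^m/4$ points of $W$. By Hoeffding's inequality, it agrees with $g'$ at more than $\delta q^m/4$ other points with probability at most $\exp(-\delta^2q^m/32)$. There are at most $q^{(2D)^m}$ such polynomials. For large $C_0$, the union bound shows that some $g'$ has agreement below $\delta/2$ with all of them.

Apply the cited theorem with $\varepsilon=\delta$ and $\varepsilon_0=\delta/2$. The best agreement of $g'$ with a polynomial on a random line has mean below $\delta$. Finally, $g'=g$ on $W$, and $v'=0$ has probability at most $\delta$. ∎

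*Proof of Lemma 4.2.* Index the unknowns and the equations by $\{1,\dots,h\}^r$. Let $E=\mathbb F^h$, with basis $\mathbf e_1,\dots,\mathbf e_h$, and let $V=E^{\otimes5}$. Regard the arrays $A$ and $B$ as $r$-linear forms on $E$. Regard $K$ as an $r$-linear form on $E^{\otimes3}$, whose $t$th argument carries the indices $(e_t,i_t,j_t)$. Define $\Lambda:E\to V$ by

$$\Lambda a=\sum_{i,j=1}^h\mathbf e_i\otimes\mathbf e_j\otimes(a\otimes\mathbf e_i\otimes\mathbf e_j).$$

For $0\le j\le r$, introduce a multilinear form $F_j$ on $E^j\times V^{r-j}$. Impose the identities

$$F_0(a_1\otimes a_1'\otimes w_1,\dots,a_r\otimes a_r'\otimes w_r)=A(a_1,\dots,a_r)\,A(a_1',\dots,a_r')\,K(w_1,\dots,w_r),\tag{13}$$

$$F_j(a_1,\dots,a_j,v_{j+1},\dots,v_r)=F_{j-1}(a_1,\dots,a_{j-1},\Lambda a_j,v_{j+1},\dots,v_r),\quad1\le j\le r,\tag{14}$$

$$F_r=B.\tag{15}$$

Identities (13) and (14) determine every $F_j$ uniquely from $A$. Evaluated at basis vectors, (15) is then the given system of equations. It remains to represent the $r+2$ forms $A,F_0,\dots,F_r$ by polynomials.

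*Case (i).* Substitute the moment vector $(1,\tau_t,\tau_t^2,\dots)$ for the $t$th argument of each form. This is a bijection onto the polynomials in $\tau=(\tau_1,\dots,\tau_r)$ whose degree in $\tau_t$ is less than the dimension of the $t$th argument. Each such degree bound is equivalent to a Lagrange interpolation identity involving at most $h^5+1$ values.

Order the basis of $V$ so that the moment vector of $\tau_t$ in $V$ is the tensor product of the moment vectors of $\tau_t$, $\tau_t^h$ and $\tau_t^{h^2}$ in $E$, $E$ and $E^{\otimes3}$. Then (13) is equivalent to

$$F_0(\tau)=A(\tau)A(\tau^h)K(\tau^{h^2}),$$

with powers taken coordinatewise. In (14), expand $\Lambda(1,\tau_j,\dots,\tau_j^{h-1})$ in the basis of $V$ formed by the moment vectors of $h^5$ fixed distinct field elements. The coefficients are polynomials in $\tau_j$ of degree less than $h$. So (14) becomes an identity involving $h^5+1$ values.

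*Case (ii).* Identify $E$ with the span of the first $h$ coordinates of $V$, and represent each form by itself, as a polynomial on $V^r$. A polynomial $P$ is a form of the required type exactly when each argument satisfies the formal identity

$$P(\dots,\alpha v+v',\dots)=\alpha P(\dots,\Pi v,\dots)+P(\dots,\Pi v',\dots),$$

where $\Pi$ is the coordinate projection onto the intended space $E$ or $V$. Each of these identities, and each of (13)–(15), involves at most three values. The unknowns $A_i$ are the values of $A$ at tuples of basis vectors.

*Bundling.* In either case, fix $r+2$ distinct field elements $\beta_j$, with Lagrange polynomials $\lambda_j$. Store the $r+2$ polynomials as the slices $P(\beta_j,\cdot)$ of one polynomial $P$ with an extra variable. Add the identity

$$P(\tau_0,\cdot)=\sum_j\lambda_j(\tau_0)P(\beta_j,\cdot).$$

The polynomials that satisfy all the identities are now in bijection with the solutions.

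There are $\mathcal O(r^2)$ identities, each with at most $2m$ free variables. Each involves $\mathcal O(r+h^5)$ values in case (i) and $\mathcal O(r)$ values in case (ii). For large $C_1$, the number $D$ bounds the number of identities, the total number of values, and the degree of every valid $P$.

The test evaluates all identities at a random seed. If $\deg P\le D$ and $P$ is not valid, the two sides of some identity differ by a nonzero polynomial of degree at most $D^2$ in the seed. By the Schwartz–Zippel lemma, $P$ passes with probability at most $D^2/q$. All coefficients are computed by interpolation or by evaluating $K$ and $B$, which takes time polynomial in $h^r$ and $\log q$. ∎
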